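# Near Equality of a Function and Its Convex Hulls: Sharp Estimates from Lower Level Sets

Claude

*Autonomous unpublished manuscript*

We study how far an extended real valued function $f$ is from being nearly equal to its closure, convex hull and closed convex hull. The function is defined on a real normed space of dimension $m\le+\infty$ and is bounded above on some ball. Li and Mastroeni proved these near equalities for almost convex functions in finite dimensions. We assume only that the lower level sets of $f-s$ are nearly convex up to an increase $\delta$ of the level, for $s$ in a given set $S$ of continuous linear functionals. To $S$ we attach a rank $q$; a line has rank one. If $q\ge1$, the domains are still nearly equal, and the near equalities of epigraphs and of level sets above the infimum hold up to a shift of at most $3\delta$, whatever the dimension. The case $\delta=0$ gives the theorem of Li and Mastroeni together with a converse.

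For regular functions, that is, those whose epigraph has dense interior, we find the best constant in place of $3$ for every $S$. It is $1$ if $q=m$ and $2-q/(m+1)$ if $1\le q<m$, and no finite constant exists if $q=0$. For regular functions, positive rank is necessary for the converse exactly when the space has an equivalent 2-uniformly convex norm. In all other spaces an arbitrarily small ball of perturbations is enough. Applications to optimal values and error bounds are included.

*Keywords:* Near equality, almost convexity, lower level sets, linear perturbations, Hyers–Ulam stability, uniform convexity.

*2020 Mathematics Subject Classification:* 26B25, 52A41, 46B20, 90C26.

## 1. Introduction

Many arguments in optimization use a convex set only through its closure and its relative interior. They therefore apply to nearly convex sets, which lie between a convex set and its closure. Such sets go back to Minty [16]. Bauschke, Moffat and Wang [3] studied them by means of near equality (see also [17]). Almost convex functions, whose epigraphs are nearly convex, were used in duality theory by Boţ, Kassay and Wanka [5].

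In 2019, Li and Mastroeni [13, Proposition 4.6] proved that a proper almost convex function on $\mathbb R^m$ is nearly equal to its closure, convex hull and closed convex hull. They proved the same for the domains and for the lower level sets above the infimum. Later work treats set-valued mappings [18], optimization problems [21] and infinite-dimensional spaces [14, 15]. In these results near convexity is a hypothesis, and it is required to hold exactly.

Two other lines of research are close to ours. Crouzeix [8] observed that a function is convex when all its linear perturbations have convex lower level sets. Khanh and Lassonde [12] showed that one line of perturbations is enough, under a condition at the boundary of the domain, and that a half-line is not. Small perturbations are not enough in finite dimensions either [2, 19]. On the quantitative side, Hyers and Ulam [11] proved that a function on $\mathbb R^m$ satisfying the convexity inequality up to an error $\delta$ is close to a convex function. The best constants grow like $\log m$ [9, 10], and the theorem fails in infinite dimensions [7].

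In this paper, we extend the theorem of Li and Mastroeni to functions that need not be almost convex. We work in a normed space of dimension $m\le+\infty$, with functions bounded above on some ball. In finite dimensions this restriction can be removed by passing to the affine hull of the domain (Remark 4.6).

Given a set $S$ of linear perturbations, a number $\nu_S(f)$ measures how far the level sets of $f-s$, $s\in S$, are from being nearly convex. If $S$ has positive rank $q$ in the sense of Definition 3.3, we show that $f$ exceeds its closed convex hull by at most $3\nu_S(f)$ on the interior of the convex hull of its domain. For regular functions the factor $3$ can be replaced by
$$
\kappa(S):=\begin{cases}1,& q=m,\\[2pt] 2-\dfrac{q}{m+1},&1\le q<m,\end{cases}\tag{1}
$$
where $q/(m+1):=0$ if $m=+\infty$. This constant is optimal for each individual $S$. For nonregular functions we only locate the best constant between $\kappa(S)$ and $\kappa(S)+1$.

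We then consider the exact case $\nu_S(f)=0$. In spaces with an equivalent 2-uniformly convex norm, and in particular in $\mathbb R^m$, this condition forces almost convexity precisely when $S$ has positive rank. This identifies all the sets that can replace the line in [12]. In every other normed space, such as $\ell^1$ or $\ell^4$, any $S$ with nonempty interior forces almost convexity of regular functions.

Section 2 collects notation and known facts, and Section 3 introduces the level defect and the rank. The main estimate and the near equalities are proved in Section 4, and the optimality of (1) in Section 5. Section 6 deals with sets of rank zero. Section 7 gives two applications.

## 2. Preliminaries on convex analysis in normed spaces

Let $X\ne\{0\}$ be a real normed space with dual $X^*$, and let $m:=\dim X\in\mathbb N\cup\{+\infty\}$. Set $\widetilde{\mathbb R}:=\mathbb R\cup\{+\infty\}$ and $e:=(0,1)\in X\times\mathbb R$. The open ball with center $x$ and radius $r$ is $B(x,r)$. A *convex body* is a closed convex set with nonempty interior. The interior of $A$ relative to its affine hull is $\operatorname{ri}A$.

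For $f:X\to\widetilde{\mathbb R}$ we write $\operatorname{dom}f$ and $\operatorname{epi}f$ for the domain and the epigraph, and
$$\operatorname{lev}_{\le\alpha}f:=\{x:f(x)\le\alpha\},\qquad \operatorname{lev}_{<\alpha}f:=\{x:f(x)<\alpha\}.$$
The functions $\operatorname{cl}f$ and $\overline{\operatorname{conv}}f$ have epigraphs $\operatorname{cl}(\operatorname{epi}f)$ and $\operatorname{cl}\operatorname{conv}(\operatorname{epi}f)$, and
$$(\operatorname{conv}f)(x):=\inf\{r:(x,r)\in\operatorname{conv}(\operatorname{epi}f)\}.$$
These three functions may take the value $-\infty$. A function given on a subset of $X$ is extended by $+\infty$. We put
$$E_f:=\operatorname{int}(\operatorname{epi}f),\qquad \Omega_f:=\operatorname{int}\operatorname{conv}(\operatorname{dom}f).$$
Note that $E_f+te\subseteq E_f$ for $t\ge0$.

**Lemma 2.1.** [22, Sections 1.1, 2.1 and 2.2]

- (i) *If $C$ is convex and $\operatorname{int}C\neq\emptyset$, then $\operatorname{int}(\operatorname{cl}C)=\operatorname{int}C$ and $\operatorname{cl}(\operatorname{int}C)=\operatorname{cl}C$. Moreover, $(y,x]\subseteq\operatorname{int}C$ for $x\in\operatorname{int}C$ and $y\in\operatorname{cl}C$. The convex hull of an open set is open.*
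- (ii) *A convex function bounded above on some ball either equals $-\infty$ on the interior of its domain, or is proper and locally Lipschitz on that interior. A lower semi-continuous convex function with a finite value is proper.*

**Definition 2.2.**

(a) Two sets are *nearly equal*, written $A\approx B$, if $\operatorname{cl}A=\operatorname{cl}B$ and $\operatorname{ri}A=\operatorname{ri}B$ [3]. Two functions are nearly equal if their epigraphs are [13].

(b) A set $A$ is *nearly convex* if $C\subseteq A\subseteq\operatorname{cl}C$ for some convex $C$. When $m=+\infty$ we require $\operatorname{int}C\ne\emptyset$, as in [15]. A function is *almost convex* if its epigraph is nearly convex.

(c) A function $f$ is *solid* if $E_f\neq\emptyset$, that is, if it is bounded above on some ball. It is *regular* if, in addition, $\operatorname{epi}f\subseteq\operatorname{cl}E_f$.

Every nearly convex set $A$ satisfies $\operatorname{int}\operatorname{conv}A\subseteq A$, and the converse holds if $\operatorname{int}A\ne\emptyset$. By Lemma 2.1(i), for a nonempty open convex set $C$,
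$$C\subseteq A\subseteq \operatorname{cl}C\ \Longrightarrow\ A\text{ is nearly convex and }A\approx C.\tag{2}$$
Solid almost convex functions are regular, and so are real valued upper semi-continuous functions on convex bodies.

For solid $f$, Lemma 2.1(ii) applies to $\operatorname{conv}f$, whose domain is $\operatorname{conv}(\operatorname{dom}f)$. Hence $\overline{\operatorname{conv}}f=\operatorname{conv}f$ on $\Omega_f$, and
$$\operatorname{int}\operatorname{epi}(\overline{\operatorname{conv}}f)=\operatorname{int}\operatorname{conv}(\operatorname{epi}f)=\{(x,r):x\in\Omega_f,\ r>(\operatorname{conv}f)(x)\}.\tag{3}$$

A norm $p$ is *2-uniformly convex* if there is $c>0$ such that $p(\frac{x+y}2)\le1-c\,p(x-y)^2$ whenever $p(x),p(y)\le1$. The next lemma is a local form of a known fact (compare [4]).

**Lemma 2.3.** *The space $X$ has an equivalent 2-uniformly convex norm if and only if there are $c>0$ and a continuous real function $g$ on an open ball such that*
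$$g(x+w)+g(x-w)-2g(x)\ge c\|w\|^2\quad\text{whenever }x\pm w\text{ lie in the ball}.\tag{4}$$

**Proof.** The square of an equivalent 2-uniformly convex norm satisfies (4) on all of $X$ [1, Proposition 7].

Conversely, let $g$ satisfy (4). It is convex, so we may assume that it is Lipschitz on $B(0,2\rho)$. Replacing it by $g(x)+g(-x)-2g(0)$, we may also assume that $g$ is even, $g(0)=0$ and $g\ge c\|\cdot\|^2$. Then $D:=\{x\in B(0,2\rho):g(x)\le c\rho^2\}$ is a symmetric convex body in $\operatorname{cl}B(0,\rho)$. For $x,y\in D$,
$$g\Big(\frac{x+y}2\Big)\le c\rho^2-\frac c8\|x-y\|^2 .$$
Since $g$ is Lipschitz, $D$ contains the ball with center $\frac{x+y}2$ and radius $c'\|x-y\|^2$, for a fixed $c'>0$. Thus the gauge of $D$ is an equivalent 2-uniformly convex norm. $\square$

## 3. Basic results on the level defect and the rank

This section introduces the quantities that enter the main estimate. From now on, $S$ is a nonempty subset of $X^*$.

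**Definition 3.1.** The *level defect* $\nu_S(f)\in[0,+\infty]$ of $f:X\to\widetilde{\mathbb R}$ is the infimum of the numbers $\delta\ge0$ such that
$$\operatorname{int}\operatorname{conv}\big(\operatorname{lev}_{\le\alpha}(f-s)\big)\subseteq\operatorname{lev}_{\le\alpha+\delta}(f-s)\quad\text{for all }s\in S,\ \alpha\in\mathbb R.\tag{5}$$
The *gap* of a solid function $f$ is
$$\gamma(f):=\sup_{x\in\Omega_f}\big(f(x)-(\operatorname{conv}f)(x)\big)\in[0,+\infty].$$

If $\nu_S(f)$ is finite, then (5) holds with $\delta=\nu_S(f)$.

**Proposition 3.2.** *Let $f$ be solid and $t\in[0,+\infty)$.*

- (i) *$\gamma(f)\le t$ if and only if $\operatorname{int}\operatorname{conv}(\operatorname{epi}f)+te\subseteq\operatorname{epi}f$. In particular, $f$ is almost convex if and only if $\gamma(f)=0$.*
- (ii) *$\nu_S(f)\le\gamma(f)$.*

**Proof.** Statement (i) follows from (3). For (ii), suppose that $\gamma(f)$ is finite, and let $x$ belong to the left-hand side of (5). Then $x\in\Omega_f$ and $(\operatorname{conv}f)(x)\le\langle s,x\rangle+\alpha$. Hence $f(x)-\langle s,x\rangle\le\alpha+\gamma(f)$. $\square$

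An *$S$-hyperplane* is the graph of an affine function $\langle s,\cdot\rangle+\alpha$ with $s\in S$ and $\alpha\in\mathbb R$.

**Definition 3.3.** The *rank* of $S$ is the supremum of the integers $k\ge0$ with the following property: for any nonempty open sets $V_1,\dots,V_k\subseteq X\times\mathbb R$, some $S$-hyperplane through the origin meets every $V_i$.

Thus $\operatorname{rank}S\ge k$ means that every system $\langle s,v_i\rangle=t_i$ $(i=1,\dots,k)$ has a solution in $S$ after an arbitrarily small change of the data $(v_i,t_i)$. By translation, the origin in Definition 3.3 can be replaced by any prescribed point.

We always have $\operatorname{rank}S\le m$, because a hyperplane through the origin of $\mathbb R^{m+1}$ contains no basis. For $s_0\in X^*$, the shear $(v,t)\mapsto(v,t-\langle s_0,v\rangle)$ shows that
$$\operatorname{rank}(S-s_0)=\operatorname{rank}S,\qquad \nu_{S-s_0}(f-s_0)=\nu_S(f),\qquad\gamma(f-s_0)=\gamma(f).\tag{6}$$

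**Example 3.4.** (a) Bounded sets have rank $0$, since their graphs miss a neighborhood of $e$. Half-lines also have rank $0$: the graphs of $\lambda s$, $\lambda\ge0$, miss $\{(v,t):\langle s,v\rangle>0>t\}$.

(b) An affine subspace of finite dimension $q$ has rank $q$. By (6), we may take it to be linear. A generic system of $q$ equations is solvable in it. On the other hand, let $v_1,\dots,v_q$ be dual to a basis of the subspace. Data close to $(v_i,0)$ force the solution $s$ to be small, so its graph cannot also pass close to $e$.

(c) A subset of $\mathbb R^m$ has rank $m$ if and only if it is dense. This is because the solution of a nonsingular square system depends continuously on the data.

(d) The lattice $\mathbb Z^m$ has rank $m-1$. Given $m-1$ pairs $(v_i,t_i)$, take a unit vector $w$ orthogonal to all $v_i$ and a lattice point $s$ nearest to $Nw$. The numbers $\langle s,v_i\rangle-t_i$ stay bounded as $N\to\infty$. They can therefore be made zero by moving each $v_i$ a distance $O(1/N)$. The rank is not $m$, by (c).

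**Lemma 3.5.** *If $q:=\operatorname{rank}S<m$, then, after a translation of $S$, there are $\varepsilon>0$ and linearly independent $v_1,\dots,v_{q+1}\in X$ such that*
$$\max_{1\le i\le q+1}|\langle s,v_i\rangle|\ge\varepsilon(1+\|s\|)\quad\text{for all }s\in S.\tag{7}$$

**Proof.** There are nonempty open sets $V_1,\dots,V_{q+1}$ such that the graph of each $s\in S$ misses one of them. Choose $(v_i,t_i)\in V_i$ with the $v_i$ linearly independent, and $s_0\in X^*$ with $\langle s_0,v_i\rangle=t_i$. After the shear used in (6), we may assume that all $t_i$ are zero.

Choose $\varepsilon$ with $B(v_i,\varepsilon)\times(-\varepsilon,\varepsilon)\subseteq V_i$ for all $i$. On this product, $\langle s,v\rangle-t$ takes every value at distance less than $\varepsilon(1+\|s\|)$ from $\langle s,v_i\rangle$. For some $i$ it omits the value $0$, and (7) follows. $\square$

## 4. Near equality of a function and its hulls

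We now bound the gap by the level defect and derive the near equalities. We begin by expressing (5) in terms of $E_f$.

**Lemma 4.1.** *Let $f$ be solid, with $\delta:=\nu_S(f)<+\infty$, and put $E:=E_f$.*

- (i) *$\operatorname{conv}(E\cap H)+\delta e\subseteq E$ for every $S$-hyperplane $H$.*
- (ii) *If $\operatorname{rank}S\ge1$, then $[P,Q]+\delta e\subseteq E$ for all $P,Q\in E$.*
- (iii) *If $\operatorname{rank}S\ge1$, then $\operatorname{epi}f+\delta e\subseteq\operatorname{cl}E$.*

**Proof.** (i) Let $H$ be the graph of $a$, and let $(x,a(x))$ be a convex combination of finitely many points $(y_i,a(y_i))\in E$. For some $\eta>0$ we have $f\le a-\eta$ near each $y_i$. Hence $x\in\operatorname{int}\operatorname{conv}\{f\le a-\eta\}$. By (5), $f\le a-\eta+\delta$ near $x$, and so $(x,a(x)+\delta)\in E$.

(ii) Let $R=(1-\lambda)P+\lambda Q$ with $0<\lambda<1$. The set
$$V:=\{Q'\in E:(R-\lambda Q')/(1-\lambda)\in E\}$$
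is open and contains $Q$. Some $S$-hyperplane $H$ through $R$ contains a point $Q'\in V$. It then contains $(R-\lambda Q')/(1-\lambda)$ as well. Thus $R\in\operatorname{conv}(E\cap H)$, and (i) applies.

(iii) Let $P=(y,r)\in\operatorname{epi}f$. Take an $S$-hyperplane through $P$, say the graph of $a$, that meets $E$ at a point $Q=(z,a(z))$. The set $L:=\{f\le a\}$ contains $y$ and a neighborhood of $z$. So $(1-\lambda)y+\lambda z\in\operatorname{int}\operatorname{conv}L$ for $0<\lambda\le1$. By (5),
$$(1-\lambda)P+\lambda Q+(\delta+\lambda)e\in E.$$
Now let $\lambda\to0$. $\square$

Iterating (ii), as in the Hyers–Ulam theorem, would lose a factor of order $\log m$. The next proof reaches every convex combination in two steps. The device of using the fewest steps on the points of largest weight comes from the work on Hyers–Ulam constants [9, 10].

**Proposition 4.2.** *Let $f$, $\delta$ and $E$ be as in Lemma 4.1, and let $q:=\operatorname{rank}S\ge1$. Then*
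$$\operatorname{conv}E+\kappa(S)\,\delta\,e\subseteq E.$$

**Proof.** Write $P\in\operatorname{conv}E$ as a convex combination
$$P=\sum_{i=0}^n\lambda_iP_i,\qquad P_i\in E,\qquad\lambda_0\ge\dots\ge\lambda_n>0.$$
Repeated points are allowed, so $n$ can be increased at will.

If $m$ is finite, we can take $n=m$. Indeed, the lowest point of $\operatorname{conv}\{P_i\}$ on the vertical line through $P$ lies in a supporting hyperplane of this polytope. By Carathéodory's theorem it is a convex combination of $m+1$ of the $P_i$. Raising these points by a common amount gives the required representation of $P$.

If $q=m$, set $k:=n$ and $d:=0$. If $q<m$, we may assume $n>q$, and we set $k:=q$ and $d:=\delta$. In both cases $k\le q$. Put
$$\Lambda:=\sum_{j\ge k}\lambda_j>0,\qquad R:=P+\Lambda d\,e.$$
The ordering of the weights gives $\Lambda\le1-k/(n+1)$. Therefore
$$\Lambda d+\delta\le\kappa(S)\delta.\tag{8}$$

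Choose open neighborhoods $V_i\subseteq E$ of the points $P_i$, $i<k$, so small that for all $P_i'\in V_i$ the points
$$P_j':=P_j-\frac1\Lambda\sum_{i<k}\lambda_i(P_i'-P_i),\qquad j\ge k,$$
belong to $E$. Since $k\le q$, there is an $S$-hyperplane $H$ through $R$ that meets every $V_i$. Fix $P_i'\in V_i\cap H$. Then
$$R=\sum_{i<k}\lambda_iP_i'+\Lambda Q,\qquad\text{where}\quad Q:=\frac1\Lambda\sum_{j\ge k}\lambda_j(P_j'+de).$$
It follows that $Q\in H$.

We claim that $Q\in\operatorname{conv}(E\cap H)$. If $k=n$, then $Q=P_n'\in E$. Otherwise $Q$ belongs to the polytope
$$H\cap\operatorname{conv}\{P_j'+\delta e:j\ge k\}.$$
Every vertex of a hyperplane section of a polytope is a vertex of that polytope or lies on one of its edges. So each vertex of the section above lies on a segment $[P_j',P_l']+\delta e$, and belongs to $E$ by Lemma 4.1(ii). This proves the claim.

Consequently $R\in\operatorname{conv}(E\cap H)$, and Lemma 4.1(i) gives $R+\delta e\in E$. By (8), $P+\kappa(S)\delta e\in E$. $\square$

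**Theorem 4.3.** *Let $\operatorname{rank}S\ge1$. Every solid function $f:X\to\widetilde{\mathbb R}$ satisfies*
$$\nu_S(f)\le\gamma(f)\le(\kappa(S)+1)\,\nu_S(f)\le3\,\nu_S(f).$$
*If $f$ is regular, then*
$$\gamma(f)\le\kappa(S)\,\nu_S(f).\tag{9}$$

**Proof.** The first inequality is Proposition 3.2(ii). For the others, assume $\delta:=\nu_S(f)<+\infty$. Put $\delta':=0$ if $f$ is regular and $\delta':=\delta$ otherwise. By regularity or by Lemma 4.1(iii),
$$\operatorname{conv}(\operatorname{epi}f)+\delta'e\subseteq\operatorname{cl}\operatorname{conv}E_f.$$
The set $\operatorname{conv}E_f$ is nonempty, open and convex. Taking interiors therefore gives
$$\operatorname{int}\operatorname{conv}(\operatorname{epi}f)+\delta'e\subseteq\operatorname{conv}E_f.$$
Propositions 4.2 and 3.2(i) now yield $\gamma(f)\le\delta'+\kappa(S)\delta$. $\square$

The following theorem is the extension of [13, Proposition 4.6] announced in the introduction.

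**Theorem 4.4.** *Let $f$ be solid, $\operatorname{rank}S\ge1$ and $\nu_S(f)<+\infty$. Put $t:=\kappa(S)\nu_S(f)$ if $f$ is regular, and $t:=(\kappa(S)+1)\nu_S(f)$ otherwise. Let $u:=\overline{\operatorname{conv}}f$, and let $h$ be any of $f$, $\operatorname{cl}f$, $\operatorname{conv}f$, $u$.*

- (i) *The function $u$ is proper, $u\le h\le u+t$ on $\Omega_f$, and $u\le\operatorname{cl}f\le u+t$ on $X$. Moreover,*
$$\operatorname{int}(\operatorname{epi}u)+te\subseteq\operatorname{epi}h\subseteq\operatorname{epi}u.$$
- (ii) *$\operatorname{dom}f\approx\operatorname{dom}(\operatorname{cl}f)\approx\operatorname{dom}(\operatorname{conv}f)\approx\operatorname{dom}u$. These sets are nearly convex with interior $\Omega_f$, and $\operatorname{dom}(\operatorname{cl}f)=\operatorname{dom}u$.*
- (iii) *For every $s\in X^*$ and $\alpha>\inf(f-s)$, the set $L:=\operatorname{lev}_{\le\alpha}(u-s)$ is a convex body, and*
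$$\operatorname{int}L\subseteq\operatorname{lev}_{<\alpha+t}(h-s),\qquad\operatorname{lev}_{\le\alpha}(h-s)\subseteq L.$$

**Proof.** (i) We always have $u\le h\le f$, and Theorem 4.3 gives $f\le u+t$ on $\Omega_f$. So $u$ is finite on $\Omega_f$, and it is proper by Lemma 2.1(ii). The inclusions follow from (3). Taking closures in the first one, with $h=f$, gives $\operatorname{cl}f\le u+t$.

(ii) By (i), $\Omega_f\subseteq\operatorname{dom}h\subseteq\operatorname{dom}u\subseteq\operatorname{cl}\Omega_f$, so (2) applies. The last equality follows from $u\le\operatorname{cl}f\le u+t$.

(iii) By (6) we may take $s=0$. There is a point $y$ with $u(y)\le f(y)<\alpha$. Moving it slightly towards a point of $\Omega_f$ gives $y_0\in\Omega_f$ with $u(y_0)<\alpha$. Since $u$ is continuous at $y_0$, the closed convex set $L$ has nonempty interior.

Let $x\in\operatorname{int}L$. Then $x\in\Omega_f$ by (ii), and $x=\lambda y_0+(1-\lambda)z$ for some $z\in L$ and $\lambda\in(0,1)$. Hence $u(x)<\alpha$ and $h(x)<\alpha+t$. The second inclusion holds because $u\le h$. $\square$

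The near equalities in (ii) are exact even when $t>0$. When $t=0$, all the others become exact as well.

**Corollary 4.5.** *Let $f$ be solid and $\operatorname{rank}S\ge1$. The conditions below are equivalent.*

- (i) *$f$ is almost convex.*
- (ii) *$f\approx\operatorname{cl}f\approx\operatorname{conv}f\approx\overline{\operatorname{conv}}f$, the domains of these four functions are nearly equal, and for each $\alpha>\inf f$ their strict and non-strict lower level sets at $\alpha$ are all nearly equal.*
- (iii) *$\operatorname{lev}_{\le\alpha}(f-s)$ is nearly convex for all $s\in S$ and $\alpha>\inf(f-s)$.*
- (iv) *$\nu_S(f)=0$.*

**Proof.** Proposition 3.2 gives (i)$\Rightarrow$(iv). Theorem 4.4 with $t=0$, together with (2), shows that (iv) implies (ii) and (iii).

If (ii) holds, then $E_f=\operatorname{int}\operatorname{conv}(\operatorname{epi}f)$ by (3), and (i) follows.

If (iii) holds, then for $s\in S$, $\alpha\ge\inf(f-s)$ and $\delta>0$,
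$$\operatorname{int}\operatorname{conv}(\operatorname{lev}_{\le\alpha}(f-s))\subseteq\operatorname{int}\operatorname{conv}(\operatorname{lev}_{\le\alpha+\delta}(f-s))\subseteq\operatorname{lev}_{\le\alpha+\delta}(f-s).$$
Level sets below the infimum are empty, so (iv) holds. $\square$

**Remark 4.6.** Let $m$ be finite and $f$ proper. We may restrict $f$ to the affine hull of its domain, and the elements of $S$ to the parallel subspace. Dimension, rank and defect are then computed there.

After this reduction, solidity is automatic whenever $\nu_S(f)<+\infty$. Indeed, some level set of $f-s$ contains the vertices of a full-dimensional simplex, and (5) bounds $f$ from above inside that simplex. A proper almost convex function is also solid after the reduction. Hence the implication (i)$\Rightarrow$(ii) of Corollary 4.5 gives the near equalities of [13, Proposition 4.6].

When $S$ is a line and the level sets are convex, the implication (iii)$\Rightarrow$(i) is essentially due to Khanh and Lassonde [12].

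**Example 4.7.** Let $f$ be continuous on a convex body in $\mathbb R^m$, $m\ge2$. By Example 3.4, inequality (9) holds with constant $2-\frac1{m+1}$ if $S$ is a line, and with constant $1+\frac2{m+1}$ if $S=\mathbb Z^m$. If $S$ is dense, then $\gamma(f)=\nu_S(f)$.

## 5. Optimality of the constant

In this section we prove that the best constant in (9) depends on $S$ only through its rank, and that it is given by (1).

**Theorem 5.1.** *Suppose that $M\in[0,+\infty)$ and that $\gamma(f)\le M\nu_S(f)$ for every bounded continuous function $f$ on a convex body in $X$. Then $\operatorname{rank}S\ge1$ and $M\ge\kappa(S)$.*

**Proof.** Put $q:=\operatorname{rank}S$. The function $1-\|x\|$ on the closed unit ball has gap $1$. Hence $M\ge1$ by Proposition 3.2(ii), which settles the case $q=m$.

Let $q<m$. By (6) and Lemma 3.5, we may assume (7).

*Step 1: a family of functions.* Fix an integer $n$ with $q+1\le n\le m$. For $\xi\in\mathbb R^n$, let $\xi'$ be the vector of its first $q+1$ coordinates, and let $|\cdot|$ be the Euclidean norm.

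Choose a simplex $\Delta=\operatorname{conv}\{p_0,\dots,p_n\}\subseteq\mathbb R^n$ with barycenter $0$ such that any $q+1$ of the vectors $p_i'$ are linearly independent. This is possible because any $n$ vertices of a simplex with barycenter $0$ are linearly independent, so a generic linear image of such a simplex has the required property. By compactness, there is $c>0$ such that
$$\#\{i:|\langle b,p_i'\rangle|<c\}\le q\quad\text{for every unit vector }b\in\mathbb R^{q+1}.\tag{10}$$

Extend $v_1,\dots,v_{q+1}$ to a linearly independent family $v_1,\dots,v_n$, and let $Z$ be a closed complement of its span. For $N\in\mathbb N$, each $x\in X$ has a unique representation
$$x=N\sum_{i\le q+1}\xi_iv_i+\sum_{i>q+1}\xi_iv_i+z,\qquad\xi\in\mathbb R^n,\ z\in Z.$$
Given a continuous $h:\Delta\to[0,+\infty)$, define $f(x):=h(\xi)$ on the convex body $\{x:\xi\in\Delta,\ \|z\|\le1\}$.

Let $a=\langle s,\cdot\rangle+\alpha$ with $s\in S$. Let $x=\sum_j\lambda_jy_j$ be a convex combination of points with $f(y_j)\le a(y_j)$, and denote the coordinates of $x$ and $y_j$ by $\xi$ and $\zeta_j$. Then
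$$0\le\sum_j\lambda_jh(\zeta_j)\le a(x).\tag{11}$$
Put $\sigma:=(\langle s,v_i\rangle)_{i\le q+1}$ and $b:=\sigma/|\sigma|$. In what follows, $C$ denotes constants that depend only on $\varepsilon$, $\Delta$ and the $v_i$. We claim that
$$a(x)\le1\ \Longrightarrow\ \sum_j\lambda_j|\langle b,\zeta_j'-\xi'\rangle|\le\frac CN.\tag{12}$$
Since $a(y_j)\ge0$, we have $\sum_j\lambda_j|a(y_j)-a(x)|\le2a(x)\le2$. Also,
$$\big|a(y_j)-a(x)-N\langle\sigma,\zeta_j'-\xi'\rangle\big|\le C\|s\|.$$
Combine these two estimates and divide by $N|\sigma|$. As $|\sigma|\ge\varepsilon(1+\|s\|)$ by (7), we obtain (12).

*Step 2: the case $q=0$.* Take $n=1$, $\Delta=[-1,1]$ and $h(\xi)=1-|\xi|$. Then $\gamma(f)=1$. If $a(x)>1$, then $f(x)\le a(x)$. If $a(x)\le1$, then (11) and (12) give
$$f(x)\le\sum_j\lambda_j\big(h(\zeta_j)+|\zeta_j-\xi|\big)\le a(x)+\frac CN.$$
Hence $\nu_S(f)\le C/N$. For large $N$ this contradicts the hypothesis, so $q\ge1$.

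*Step 3: the case $1\le q<m$.* Fix $\theta$ with $0<\theta<1-\frac q{n+1}$. With $\varphi(\xi):=\max\{1-|\xi|,0\}$, put
$$h(\xi):=1-\sum_{i=0}^n\varphi(N(\xi-p_i))+\theta\,\varphi(N\xi).$$
We take $N$ so large that the $n+2$ bumps have disjoint supports. Then $h\ge0$, $h(p_i)=0$ and $h(0)=1+\theta$. Therefore $\gamma(f)\ge1+\theta$.

We show that $\nu_S(f)\le1$ for large $N$. Suppose that $f(x)>a(x)+1$ for some $a$ and $x$ as in Step 1. By (11), $h(\xi)>1$, so $|\xi|<1/N$. Since $h\le1+\theta$, we also have $a(x)<\theta$.

Let $w_i$ be the sum of those $\lambda_j$ for which $|\zeta_j-p_i|<1/N$. Outside these neighborhoods of the vertices we have $h\ge1$. So (11) gives
$$\sum_{i=0}^nw_i>1-\theta>\frac q{n+1}.\tag{13}$$
The $i$-th barycentric coordinate is affine and nonnegative on $\Delta$, equals $1$ at $p_i$, and equals $\frac1{n+1}$ at $0$. Applying it to $\xi=\sum_j\lambda_j\zeta_j$ gives
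$$w_i\le\frac1{n+1}+\frac CN\quad\text{for all }i.$$
By (12) we also have $w_i|\langle b,p_i'\rangle|\le C/N$. In view of (10), $w_i\le C/N$ for all but at most $q$ indices. Hence
$$\sum_{i=0}^nw_i\le\frac q{n+1}+\frac CN,$$
which contradicts (13) when $N$ is large.

Thus $M\ge1+\theta$. Letting $\theta$ increase gives $M\ge2-\frac q{n+1}$. It remains to take $n=m$ if $m$ is finite, and to let $n\to\infty$ otherwise. $\square$

## 6. Perturbation sets of rank zero

By Theorem 5.1, no estimate of the form (9) holds when $S$ has rank zero. We now ask whether $\nu_S(f)=0$ can still imply almost convexity. The answer depends on the geometry of $X$.

**Theorem 6.1.** *The conditions below are equivalent.*

- (i) *$X$ has an equivalent 2-uniformly convex norm.*
- (ii) *For every $S$ of rank zero, there is a continuous function $f$ on a convex body which is not almost convex, although all lower level sets of $f-s$, $s\in S$, are convex.*
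- (iii) *There are a set $S$ with nonempty interior in the norm of $X^*$ and a regular function $f$ such that $\nu_S(f)=0$ and $f$ is not almost convex.*

**Proof.** (i)$\Rightarrow$(ii): By (6) and Lemma 3.5, we may assume that
$$|\langle s,v\rangle|\ge\varepsilon(1+\|s\|)\quad\text{for all }s\in S,$$
where $v\ne0$. Let $Z$ be a closed complement of $\mathbb Rv$. By Lemma 2.3 and a rescaling, there is a function $g$ on the closed unit ball of $Z$ that satisfies (4) with $c=2$ and has a Lipschitz constant $L$. Choose $\eta>0$ with $\eta(L+2\varepsilon)<1$, and put
$$f(\xi v+z):=\eta\big(g(z)-\varepsilon^2\xi^2\big),\qquad|\xi|\le1,\ z\in Z,\ \|z\|\le1.$$
This function is strictly concave in the direction $v$, so $\gamma(f)>0$.

Let $s\in S$, and consider a segment in $\operatorname{dom}f$ with direction $\tau v+w$, where $w\in Z$. If $\|w\|\ge\varepsilon|\tau|$, then $f$ is convex along the segment by (4). If $\|w\|<\varepsilon|\tau|$, then
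$$|\langle s,\tau v+w\rangle|\ge\varepsilon|\tau|,$$
whereas $f$ varies at a rate of at most $\eta(L\varepsilon+2\varepsilon^2)|\tau|<\varepsilon|\tau|$. In this case $f-s$ is monotone along the segment. Hence all lower level sets of $f-s$ are convex.

(ii)$\Rightarrow$(iii): Take for $S$ the unit ball of $X^*$, which has rank zero.

(iii)$\Rightarrow$(i): We may assume $m\ge2$. After subtracting a linear functional from $f$ and multiplying by a positive number, we may also assume that $S$ contains the closed unit ball. Put $E:=E_f$. By the Hahn–Banach theorem, every line with direction $(w,\tau)$, where $|\tau|\le\|w\|$, lies in an $S$-hyperplane. So Lemma 4.1(i) gives
$$P,Q\in E,\quad Q-P=(w,\tau),\quad|\tau|\le\|w\|\ \Longrightarrow\ [P,Q]\subseteq E.\tag{14}$$

Since $f$ is regular and not almost convex, $E$ is not convex. Take $P,Q\in E$ with $[P,Q]\not\subseteq E$. This segment is not vertical, and by (14) it is not horizontal. After a translation, and an exchange of $P$ and $Q$ if necessary, we have
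$$P=(0,0),\qquad Q=(v,b),\qquad v\ne0,\qquad b>0,\qquad\lambda Q\notin E\ \text{ for some }\lambda\in(0,1).$$

Let $Z$ be the kernel of a norm-one functional that takes the value $\|v\|$ at $v$. For $w\in Z$ and $\xi\in\mathbb R$ we have $\|w+\xi v\|\ge\|\xi v\|$, and hence $\|w+\xi v\|\ge\|w\|/2$. Choose $\rho>0$ such that
$$U_\rho:=\{(z,\beta)\in Z\times\mathbb R:\|z\|<\rho,\ \beta>-\rho\}\subseteq E,$$
and define $\Phi:U_\rho\to[0,1]$ by
$$\Phi(z,\beta):=\sup\{\xi\in[0,1]:(\xi v+z,\beta)\in E\}.$$
Call a direction $(w,\tau)\in Z\times\mathbb R$ *admissible* if $|\tau|\le\|w\|/2$. By (14), $\Phi$ is concave in every admissible direction.

We have $\Phi(0,0)>0$ because $E$ is open, and $\Phi(0,b)=1$. Moreover, $\Phi(0,\lambda b)\le\lambda$, because $(0,\lambda b)\in E$, $\lambda Q\notin E$, and the horizontal sections of $E$ are convex. Therefore
$$\Phi(0,\lambda b)<(1-\lambda)\Phi(0,0)+\lambda\Phi(0,b).\tag{15}$$

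Being bounded and concave in admissible directions, $\Phi$ is Lipschitz in these directions on $U_{\rho/2}$, with a uniform constant. Any increment $(w,\tau)$ is the sum of the admissible increments $(w_0,\tau)$ and $(w-w_0,0)$, where $w_0\in Z$ and $\|w_0\|=2|\tau|$. Hence $\Phi$ is Lipschitz on $U_{\rho/4}$.

Let $\psi$ be a smooth probability density on $\mathbb R$ with small support around $0$, and put
$$\Psi(z,\beta):=\int\Phi(z,\beta-r)\psi(r)\,dr,\qquad(z,\beta)\in U_{\rho/8}.$$
Then $\Psi$ is continuous and concave in admissible directions, and $\partial_\beta^2\Psi$ exists and is continuous in $(z,\beta)$. If the support of $\psi$ is small enough, (15) also holds for $\Psi$. So there are $\beta_0\in(0,b)$ and $c>0$ such that $\partial_\beta^2\Psi\ge2c$ near $(0,\beta_0)$.

For small $z,w\in Z$, put $\tau:=\|w\|/2$. Both $(w,\tau)$ and $(w,-\tau)$ are admissible. Summing over the four choices of signs gives
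$$4\Psi(z,\beta_0)\ \ge\ \sum_{\pm,\pm}\Psi(z\pm w,\beta_0\pm\tau)\ \ge\ 2\Psi(z+w,\beta_0)+2\Psi(z-w,\beta_0)+4c\tau^2 .$$
Thus $g:=-\Psi(\cdot,\beta_0)$ satisfies (4), with constant $c/2$, on a ball of $Z$. The function $\xi v+z\mapsto g(z)+\xi^2$ then satisfies (4), with some positive constant, on a ball of $X$. Lemma 2.3 yields (i). $\square$

The use of concavity along oblique directions to detect a property of the norm is in the spirit of Burkholder's work [6].

**Corollary 6.2.**

- (i) *Let $X$ have an equivalent 2-uniformly convex norm. Then $\nu_S(f)=0$ characterizes almost convexity among solid functions if and only if $\operatorname{rank}S\ge1$. The same is true among regular functions.*
- (ii) *Let $X$ have no such norm, and let $S$ have nonempty interior. Then the four conditions of Corollary 4.5 are equivalent for every regular function $f$.*

**Proof.** Statement (i) follows from Corollary 4.5 and Theorem 6.1(ii). In case (ii), Theorem 6.1 shows that $\nu_S(f)=0$ implies almost convexity. Corollary 4.5, applied with $X^*$ in place of $S$, then gives the other conditions. The remaining implications in the proof of that corollary do not use the rank. $\square$

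**Example 6.3.** Case (i) includes all finite-dimensional spaces and all Hilbert spaces. Case (ii) includes all nonreflexive Banach spaces, by the Milman–Pettis theorem.

It also includes $\ell^p$ for $2<p<\infty$. Suppose that $g$ satisfied (4) near $0$ in this space, and let $(e_i)$ be the unit vector basis. Average $g$ over the $2^N$ points $\rho N^{-1/p}\sum_{i\le N}\pm e_i$, all of norm $\rho$. By (4), the average is at least $g(0)+\frac c2\rho^2N^{1-2/p}$. So $g$ would be unbounded on every ball around $0$.

Regularity cannot be dropped in (ii). Let $f(x):=2\|x\|$ for $x\ne0$ and $f(0):=-1$. All lower level sets of $f-s$ are convex for $\|s\|\le1$, but $f$ is not almost convex.

## 7. Two applications to optimal values and error bounds

We close with two consequences of Theorem 4.4.

### 7.1. Optimal values

The next result compares a nonconvex problem with its convex relaxation. For $t=0$ in finite dimensions, compare [21, Theorem 3.1].

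**Proposition 7.1.** *Let $f$, $u$ and $t$ be as in Theorem 4.4. Let $K\subseteq X$ have convex closure and meet $\operatorname{int}(\operatorname{dom}f)$. Then*
$$\inf_{\operatorname{cl}K}u\le\inf_Kf\le\inf_{\operatorname{cl}K}u+t.$$

**Proof.** The first inequality is clear. Fix $x_0\in K\cap\Omega_f$, and let $y\in\operatorname{cl}K\cap\operatorname{dom}u$. For $0<\lambda<1$, the point $y_\lambda:=(1-\lambda)y+\lambda x_0$ lies in $\Omega_f\cap\operatorname{cl}K$. Since $u$ is continuous on $\Omega_f$ and $f\le u+t$ there,
$$\inf_Kf\le u(y_\lambda)+t\le(1-\lambda)u(y)+\lambda u(x_0)+t.$$
Let $\lambda\to0$ and take the infimum over $y$. $\square$

### 7.2. Error bounds

Let $K:=\{x\in X:g_i(x)\le0,\ i=1,\dots,l\}$. The following estimate is of Robinson's type [20]; for almost convex data see [13, Theorem 6.17].

**Proposition 7.2.** *Let $\operatorname{rank}S\ge1$, let $g_1,\dots,g_l$ be solid, and suppose that*
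$$t:=(\kappa(S)+1)\max_i\nu_S(g_i)<+\infty.$$
*Assume that there are $x^0\in\bigcap_i\operatorname{int}(\operatorname{dom}g_i)$ and $\sigma>t$ with $g_i(x^0)\le-\sigma$ for all $i$. Then, for every $x\in\bigcap_i\operatorname{dom}g_i$,*
$$d(x,K)\le\frac{\rho+t}{\rho+\sigma}\,\|x-x^0\|,\qquad\text{where }\rho:=\max\{0,g_1(x),\dots,g_l(x)\}.$$

**Proof.** If $\rho=0$, then $x\in K$. Otherwise put $\lambda:=\frac{\rho+t}{\rho+\sigma}\in(0,1)$ and $y:=(1-\lambda)x+\lambda x^0$. For each $i$ we have $y\in\Omega_{g_i}$, and Theorem 4.4(i) gives
$$g_i(y)\le(\operatorname{conv}g_i)(y)+t\le(1-\lambda)\rho-\lambda\sigma+t=0.$$
Hence $y\in K$, and $\|x-y\|=\lambda\|x-x^0\|$. $\square$
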